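# Nonlinear Shrinkage Is Optimal for High-Dimensional Instrumental Variable Regression, and Pretrained Transformers Learn It

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers pretrained on instrumental variable (IV) tasks have been observed to beat two-stage least squares (2SLS) when the instruments are weak or too few. We determine the best estimator in this situation. In the Gaussian IV model with proportionally many endogenous regressors and weak instruments, we give a closed-form, tuning-free shrinkage estimator whose risk is asymptotically no larger than that of any equivariant estimator. This holds at each parameter value whose endogeneity is spread over many directions, even against competitors designed for that value. It requires no identification condition. For long contexts, the same estimator is asymptotically the Bayes predictor, simultaneously for a broad class of rotation-invariant pretraining distributions. Looped transformers of logarithmic depth compute it, and global minimizers of the pretraining loss converge to it. For Gaussian tasks we find the exact limiting risk and show that every $k$-class estimator, including 2SLS and LIML, misses it by a constant.

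## 1 Introduction

A transformer pretrained on many regression tasks can solve a new one from the examples in its prompt (Garg et al., 2022). Much of the theory of this in-context learning (ICL) ability shows that attention layers can run a known statistical procedure (Bai et al., 2023). Such results explain what pretraining converges to only if that procedure is optimal.

Liang, Balasubramanian and Lai (2024) brought endogeneity into this theory. They constructed a looped transformer that runs 2SLS and used it to bound the pretraining loss. Their trained model, however, did better than 2SLS with weak instruments and with fewer instruments than regressors. They suggested that 2SLS is separated from the optimal predictor by a gap that the transformer closes, and left that predictor unidentified.

Classical IV theory does not identify it either, because its efficiency results keep the number of endogenous regressors fixed. The prompts of Liang et al. have 5 regressors, 10 instruments and 20 to 50 examples. This suggests letting all three grow, and asking:

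> *What is the best way to use many weak instruments for many endogenous regressors, and is it what pretraining finds?*

We answer both parts for Gaussian errors. Our contributions are as follows.

- We construct an estimator, shrinkage IV (SIV), that is asymptotically **uniformly best among all equivariant estimators** (Theorem 2.1). The competitors may be arbitrary nonlinear rules, and the model may be underidentified.
- For long contexts, we show that SIV is **the Bayes predictor**, whatever the distribution of instrument strengths in a rotation-invariant pretraining scheme (Theorem 3.1). This comparison is with all estimators.
- We show that looped transformers compute SIV and that **global minimizers of the pretraining loss converge to it** (Theorems 3.2 and 3.3).
- For Gaussian tasks we compute the optimal risk exactly and prove that **no $k$-class estimator attains it**, however $k$ is chosen from the data (Theorem 4.1).

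### 1.1 Related works

**In-context Learning.** The view of pretraining as approximate Bayesian inference is due to Xie et al. (2022) and Müller et al. (2022). Ching et al. (2026) obtain minimax rates for exogenous nonparametric regression, and Cannella et al. (2026) construct universal pretraining priors for empirical Bayes problems. Balazadeh et al. (2026) use ICL to bound partially identified effects with instruments. Our network uses the looped architecture and the Newton iteration for matrix inversion of Giannou et al. (2023).

**Instrumental Variable Regression.** Weak and many instrument asymptotics were developed by Bekker (1994) and Staiger and Stock (1997). With a fixed number of endogenous regressors, limited information maximum likelihood (LIML) has several optimality properties (Chamberlain, 2007; Anderson et al., 2010; Kolesár, 2018). Hansen (2017) improves on 2SLS by shrinkage near exogeneity, and Spiess (2017) reduces its bias. Andrews and Mikusheva (2026) dominate 2SLS exactly with one regressor and known covariance. They show that an undominated improvement exists but obtain no formula for one. Meza and Singh (2025) study spectrally regularized 2SLS with noisy high-dimensional data. To our knowledge, no efficient estimator was known with proportionally many endogenous regressors.

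**Spectral Shrinkage.** The form of our filter, a ratio of imaginary parts of resolvent statistics, follows work on matrix estimation (Ledoit and Péché, 2011; Benaych-Georges et al., 2023). In those problems, equivariance alone forces an estimator to be a function of the spectrum. This fails in regression, where a response vector is also observed. Lecoiu et al. (2026) and Lu et al. (2026) find optimal filters for exogenous regression, and Dang et al. (2026) find optimal rates under measurement error. Their instance-wise comparisons are within classes of spectral estimators. We also prove that no other equivariant rule does better. Moreover, we cannot fit the filter by cross-validating predictions, since held-out responses are confounded too.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $A^+$ is the pseudoinverse. $P_Z$ projects onto the columns of $Z$. We write $\|f\|_{BL}=\sup|f|+\mathrm{Lip}(f)$. Positive constants $c,C$ depend only on the constant $B$ in our assumptions, and all statements are for $p\ge p_0(B)$.

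## 2 Endogeneity and Efficient Instrumental Variable Regression

We observe $n$ samples from

$$y=\beta^\top x+\epsilon_1,\qquad x=\Theta^\top z+\epsilon_2,\qquad x\in\mathbb R^p,\ z\in\mathbb R^q,\tag{1}$$

stacked as $(Z,X,Y)$. The errors $(\epsilon_1,\epsilon_2)$ are i.i.d. centered Gaussian vectors, with $\mathrm{Var}(\epsilon_1)=\sigma_1^2>0$ and $\mathrm{Cov}(\epsilon_2)=\Sigma_2\succ0$. All parameters are unknown. In this section $Z$ is any fixed matrix of rank $q$. Put $N=n-q$. Instrument strength and endogeneity are described by

$$\Lambda=\Sigma_2^{-1/2}\Theta^\top Z^\top Z\Theta\,\Sigma_2^{-1/2},\qquad \gamma=\Sigma_2^{-1/2}\mathrm{Cov}(\epsilon_2,\epsilon_1)/\sigma_1 .$$

**Definition 2.1** (SIV estimator).

i. *Reduce the data.* With $U_Z=Z(Z^\top Z)^{-1/2}$, compute
$$S=\frac{X^\top(I-P_Z)X}{N},\qquad \hat b=\frac{S^{-1}X^\top(I-P_Z)Y}{N},\qquad \rho^2=\frac{\|(I-P_Z)(Y-X\hat b)\|^2}{N},$$
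$$A=\frac{U_Z^\top XS^{-1/2}}{\sqrt p},\qquad w=\frac{U_Z^\top(X\hat b-Y)}{\sqrt p},\qquad M=A^\top A,\qquad t=A^\top w .$$

ii. *Estimate the filter.* For $\operatorname{Im}\zeta>0$, let $G(\zeta)=(M-\zeta)^{-1}$ and
$$g=\frac{\operatorname{tr}(AA^\top-\zeta)^{-1}}p,\qquad a=1+\frac{\zeta\operatorname{tr}G(\zeta)}N,\qquad u=w^\top(AA^\top-\zeta)^{-1}w,\qquad \hat m(\zeta)=\frac{au-\rho^2g}{a+g}.$$
With $\eta=p^{-1/10}$, set
$$\hat f(\lambda)=\frac{\operatorname{Im}\hat m(\lambda+i\eta)}{\eta\rho^2+\operatorname{Im}\,t^\top G(\lambda+i\eta)\,t}.$$

iii. *Output* $\hat\beta_{\sf SIV}=\hat b-S^{-1/2}\hat f(M)\,t$.

The eigenvalues of $M$ are increasing functions of the sample canonical correlations between $X$ and $Z$. The $k$-class estimator
$$\hat\beta_k=\big(X^\top(I-k(I-P_Z))X\big)^{-1}X^\top(I-k(I-P_Z))Y$$
has the form in (iii), with the filter $1/(\lambda-\zeta)$ and $\zeta=(k-1)N/p$. OLS, 2SLS, LIML and Fuller's estimator differ only in their choice of this one number. SIV estimates the whole function.

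**Definition 2.2** (Equivariant estimator). A measurable estimator $\tilde\beta$ is equivariant if
$$\tilde\beta\big(OZH_1,\,OXH_2,\,O(Y+X\beta')\big)=H_2^{-1}\big(\tilde\beta(Z,X,Y)+\beta'\big)$$
for all orthogonal $O$, invertible $H_1,H_2$, and $\beta'\in\mathbb R^p$.

In words, the estimator uses the data through their second moments, does not depend on the coordinates of $z$ or $x$, and prefers no particular value of $\beta$. All the estimators named above are equivariant. We measure error by
$$\mathrm{Risk}(\tilde\beta)=\frac{\mathbb E\|X(\tilde\beta-\beta)\|^2}{n\sigma_1^2},$$
the normalized excess loss in predicting unconfounded responses at the observed regressors.

**Assumption 1** (Many regressors and weak instruments). For a constant $B>1$:

i. $p/B\le q\le Bp$ and $N\ge(1+1/B)p$;

ii. $\|\Lambda\|\le Bp$;

iii. $\|\gamma\|^2\le1-1/B$.

Condition (ii) says that the first-stage $F$-statistics are of constant order. There is no lower bound on $\Lambda$, and $q<p$ is allowed. The sample size may be proportional to $p$ or much larger.

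**Theorem 2.1** (SIV is uniformly best equivariant). *Suppose Assumption 1 holds. Let $\mu=1+p\max_j\gamma_j^2$, where $\gamma_j$ are the coordinates of $\gamma$ in an orthonormal eigenbasis of $\Lambda$. Then every equivariant estimator $\tilde\beta$ satisfies*
$$\mathrm{Risk}(\tilde\beta)\ \ge\ \mathrm{Risk}(\hat\beta_{\sf SIV})+\frac{\mathbb E\|X(\tilde\beta-\hat\beta_{\sf SIV})\|^2}{2n\sigma_1^2}-C\mu\,p^{-1/200}.$$

**Remark 2.1.** The competitor may be designed with knowledge of the true parameters. The middle term shows that the efficient estimator is asymptotically unique. Every equivariant estimator has risk at least $p/(Bn)$, because it inherits the projection onto $X$ of the part of $\epsilon_1$ that is independent of $\epsilon_2$. Hence, if $n=O(p)$ and $\mu=o(p^{1/200})$, SIV is optimal up to a factor $1+o(1)$.

**Remark 2.2.** The factor $\mu$ is small when endogeneity is spread over many directions. Consider the Gaussian tasks of Liang et al., with confounder loadings of variance $1/p$ and first-stage coefficients of variance $O(1/n)$. With high probability they satisfy (ii), (iii) and $\mu=O(\log p)$. We have not optimized the exponent of $p$.

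The proof, in Appendix A, has two main parts. Let $v=S^{1/2}(\hat b-\beta)$ be the error to be removed from $\hat b$.

1. The best equivariant estimate of $v$ is a posterior mean over unknown rotations. A convexity argument shows that it is close to $f(M)t$ for some Lipschitz $f$, without evaluating the integral over rotations.
2. The best value of $f$ near $\lambda$ is $\sum v_jt_j/\sum t_j^2$, summed over eigenvalues of $M$ near $\lambda$. The numerator involves the unknown $\beta$. We show that its Stieltjes transform $v^\top G(\zeta)t$ is nevertheless estimated by $\hat m(\zeta)$, even when $\beta$ is not identified.

## 3 Transformers Learn the Efficient Estimator

### 3.1 Transformer Architecture

We use the attention-only architecture of Bai et al. (2023) and Liang et al. (2024). A prompt $H$ consists of the tokens
$$h_i=\big(z_i,\ x_i,\ y_i1\{i\le n\},\ 1,\ 1\{i\le n\},\ 0,\dots,0\big)\in\mathbb R^D,\qquad i=1,\dots,n+1.$$

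**Definition 3.1** (Transformer). An attention layer maps each token to
$$h_i+\sum_m\frac1{n+1}\sum_{j=1}^{n+1}\mathrm{ReLU}\big(\langle Q_mh_i,K_mh_j\rangle\big)V_mh_j .$$
A transformer is a composition of such layers. Its prediction $\mathsf{TF}(H)$ is a fixed coordinate of the last token. A looped block is a fixed group of layers applied repeatedly.

### 3.2 The Optimal In-Context Predictor

**Assumption 2** (Pretraining distribution). The dimensions satisfy Assumption 1(i). The context follows (1), with $z_i\sim\mathcal N(0,I_q)$ independent of the task and errors, $\Sigma_2=I$ and $\sigma_1=1$. In addition:

i. The law of $(\Theta,\gamma)$ is invariant under $(\Theta,\gamma)\mapsto(O\Theta O'^\top,O'\gamma)$ for orthogonal $O,O'$. Almost surely, $n\|\Theta\|^2\le Bp$ and $\|\gamma\|^2\le1-1/B$.

ii. $\mathbb E[e^{x^\top\gamma}\mid\Theta,\|\gamma\|]\le e^{B\|x\|^2/p}$ for all $x\in\mathbb R^p$.

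iii. $\beta\sim\mathcal N(0,s^2I)$ is independent of $(\Theta,\gamma)$, with $1\le s\le p$.

iv. The query is an intervention: $y_{n+1}=\beta^\top x_{n+1}+\epsilon$, where $(z_{n+1},x_{n+1},\epsilon)$ is standard Gaussian and independent of everything else.

Within these bounds, the singular values of $\Theta$ may have any joint law. The amount of confounding in a direction may also depend on how well that direction is instrumented.

The ICL loss of a predictor $\hat y$ is $L(\hat y)=\mathbb E(y_{n+1}-\hat y(H))^2$. Its minimum $L^\star$ over all measurable predictors is attained by $\bar\beta^\top x_{n+1}$, where $\bar\beta=\mathbb E[\beta\mid Z,X,Y]$. Put
$$\Delta=(\log p)\big(p^{-1/180}+(p/n)^{1/72}\big)+1/s .$$
For example, $\Delta\to0$ if $p,s\to\infty$ and $n\ge p^{1.01}$.

**Theorem 3.1** (SIV is the universal Bayes predictor). *Under Assumption 2,*
$$\mathbb E\|\hat\beta_{\sf SIV}-\beta\|^2-\mathbb E\|\bar\beta-\beta\|^2=\mathbb E\|\hat\beta_{\sf SIV}-\bar\beta\|^2\le C\Delta .$$

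**Remark 3.1.** Fix $(\Theta,\gamma)$ obeying the bounds in (i), with $p\gamma_j^2\le B$ in an eigenbasis of $\Theta^\top\Theta$. The uniform law on its rotations satisfies (ii), since it gives the $\gamma_j$ independent signs. The risk of SIV is constant over these rotations and over $\beta\in\mathbb R^p$. Taking $s=p$, we see that SIV is minimax among *all* estimators, up to $C\Delta$, on each such class of tasks simultaneously.

### 3.3 Transformers Can Compute SIV

**Theorem 3.2** (Implementing SIV with looped blocks). *There is a transformer, depending only on $(n,p,q,B)$, with the following properties. It consists of a constant number of looped blocks and has $O(\log n)$ layers. Its dimension and number of heads are at most $p^C$, and its weights are at most $n^C$. Under Assumption 2, with probability at least $1-e^{-cp}$, all its tokens have norm at most $n^C$ and*
$$\big|\mathsf{TF}(H)-\hat\beta_{\sf SIV}^\top x_{n+1}\big|\le 1/n .$$

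### 3.4 Pretraining and Excess Loss Bound

Consider all transformers within the size and weight bounds of Theorem 3.2. Clip their tokens at radius $n^C$, and clip outputs and training labels to $[-p^3,p^3]$. Let $\widehat{\mathsf{TF}}$ minimize the empirical squared loss over this class on $N_{\rm pre}$ independent prompts.

**Theorem 3.3** (Pretraining finds SIV). *Suppose Assumption 2 holds and $N_{\rm pre}\ge p^C(\log n)^3\log(2/\delta)$. With probability at least $1-\delta$ over the training prompts,*
$$L(\widehat{\mathsf{TF}})-L^\star\le C\Delta\qquad\text{and}\qquad\mathbb E\big(\widehat{\mathsf{TF}}(H)-\hat\beta_{\sf SIV}^\top x_{n+1}\big)^2\le C\Delta .$$

The second bound identifies the function that the pretrained model computes on its task distribution. The proofs for this section are in Appendix B.

## 4 A Solvable Task Distribution

Fix $F>1$, $r\in(0,1)$ and $\alpha>0$. Let $\Theta$ have i.i.d. $\mathcal N(0,(F-1)/n)$ entries, so that $F$ is the limiting first-stage $F$-statistic. Let $\gamma$ be independent and uniform on the sphere of radius $r$. To meet Assumption 2 we condition on $n\|\Theta\|^2\le Bp$, which for large $B$ removes an event of probability at most $e^{-cp}$.

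**Theorem 4.1** (Exact risk and the gap to the $k$-class). *Let $p,s\to\infty$ with $q/p\to\alpha$ and $n\ge p^2$. Put $\ell=(F-r^2)/\big((F-1)^2r^2\big)$.*

i. *Both the Bayes risk and $\mathbb E\|\hat\beta_{\sf SIV}-\beta\|^2$ converge to*
$$R^\star=\frac{r^2}2\Big(\sqrt{(\ell+\alpha-1)^2+4\ell}-(\ell+\alpha-1)\Big).$$

ii. *In probability, $\|\hat\beta_{\sf OLS}-\beta\|^2\to r^2$ and, if $\alpha>1$,*
$$\|\hat\beta_{\sf 2SLS}-\beta\|^2\to\frac{r^2}{F^2}+\frac{F-r^2}{F^2(\alpha-1)}.$$

iii. *There is $c_0=c_0(F,r,\alpha)>0$ such that $\liminf\mathbb E\|\hat\beta_k-\beta\|^2\ge R^\star+c_0$ for every data-dependent choice of $k$.*

The proof is in Appendix C. The table evaluates these limits at $r^2=1/2$.

| $q/p$ | $F$ | OLS | 2SLS | SIV and Bayes |
|---|---|---|---|---|
| 2 | 10 | 0.500 | 0.100 | 0.084 |
| 2 | 2 | 0.500 | 0.500 | 0.323 |
| 1.2 | 10 | 0.500 | 0.480 | 0.157 |
| 0.6 | 10 | 0.500 | undefined | 0.287 |

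The gap to 2SLS is small with many strong instruments and large with weak or few instruments. This is the pattern that Liang et al. observed for their trained model.

## 5 Conclusion

IV regression with many endogenous regressors and weak instruments has an explicit, asymptotically efficient estimator. It lies outside the $k$-class, and pretraining on rotation-invariant tasks converges to it.

The results have limits. They assume Gaussian homoskedastic errors and spread-out endogeneity, and the proved rates are too slow to certify performance at $p=5$. The comparison with all estimators requires $n\gg p$, a diffuse prior on $\beta$ and isotropic first-stage noise, so it does not cover the exact experimental distribution of Liang et al. Finally, we analyze global minimizers of the pretraining loss, and the training dynamics remain open.

## A Proofs For Section 2

### A.1 Posterior means are spectral filters

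This subsection concerns an abstract *invariant model*, and its constants depend only on a number $R$. A random triple $(A_0,w,v)\in\mathbb R^{q\times p}\times\mathbb R^q\times\mathbb R^p$ has the same law as $(OA_0O'^\top,Ow,O'v)$ for all orthogonal $O,O'$. We observe $w$ and $A=A_0+\sigma W$, where $W$ is an independent standard Gaussian matrix. We assume
$$\|A_0\|\le R,\qquad 1/R\le p\sigma^2\le R,\qquad q\le Rp.$$

Write the singular value decomposition as $A=\sum_{j\le p\wedge q}d_jU_jV_j^\top$. Complete the $V_j$ to a basis of $\mathbb R^p$ as a function of $A$, with $d_j=0$ for the added vectors. Fix $\varepsilon\in[p^{-1/2},1]$ and an offset $s_0\in[\varepsilon,2\varepsilon)$. Group the indices into windows
$$J_0=\{j:d_j<s_0\},\qquad J_l=\{j:s_0+(l-1)\varepsilon\le d_j<s_0+l\varepsilon\}\quad(l\ge1).$$
Empty windows are ignored, so at most $2+\|A\|/\varepsilon$ remain. Let $p_l=|J_l|$. Let $\mathbf U_l,\mathbf V_l$ collect the singular vectors of window $l$, and let $D_l$ be the diagonal matrix of its singular values. For $l\ge1$, let $T_l$ be the symmetric part of $\mathbf U_l^\top A_0\mathbf V_l$, and put $\omega_l=\lambda_{\max}(T_l)-\lambda_{\min}(T_l)$.

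The first lemma shows that, on most windows, $T_l$ is close to a multiple of the identity in operator norm.

**Lemma A.1** (Flatness on narrow windows). $\mathbb E\big(\sum_{l\ge1}\omega_l\big)^2\le C/\varepsilon$.

*Proof.* Define
$$\Psi(H)=\sigma^2\log\mathbb E\exp\big(\sigma^{-2}(\langle H,A_0\rangle-\|A_0\|_F^2/2)\big).$$
This function is smooth, convex and invariant under left and right rotations. Its gradient is a weighted average of $A_0$, so it has spectral norm at most $R$. Hence $\psi(x)=\Psi(\operatorname{diag}x)$ is convex and permutation symmetric on $\mathbb R^{p\wedge q}$, with $|\partial_j\psi|\le R$.

Monotonicity of the gradient, applied to $x$ and a transposition of $x$, gives the Schur–Ostrowski inequality $(x_i-x_j)(\partial_i\psi-\partial_j\psi)\ge0$. By symmetry, the two derivatives agree when $x_i=x_j$. So for each $x$ there is a nondecreasing $\chi:\mathbb R\to[-R,R]$ with $\partial_j\psi(x)=\chi(x_j)$ for all $j$.

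Fix $A$ and unit vectors $x_l,y_l\in\mathbb R^{p_l}$. Put
$$H_l=\sqrt\varepsilon\,(x_lx_l^\top-y_ly_l^\top),\qquad A'=A+\sum_{l\ge1}\mathbf U_lH_l\mathbf V_l^\top .$$
Let $(d'_j)_{j\in J_l}$ be the eigenvalues of $D_l+H_l$, ordered like the $d_j$, and let $d'_j=d_j$ on $J_0$. Then $\Psi(A')=\psi(d')$. Since $\operatorname{tr}H_l=0$, and by the inequalities of Lidskii and Weyl,
$$\sum_{j\in J_l}(d_j'-d_j)=0,\qquad\sum_{j\in J_l}|d'_j-d_j|\le2\sqrt\varepsilon,\qquad|d'_j-d_j|\le\sqrt\varepsilon .$$

Take the function $\chi$ associated with $d'$. Let $o_l$ be its increment over the $l$-th window, widened by $\sqrt\varepsilon$ on each side. Every point lies in at most $4/\sqrt\varepsilon$ widened windows, so $\sum_lo_l\le8R/\sqrt\varepsilon$. The changes in each window sum to zero, so we may center $\chi$ separately on each window. Convexity then gives
$$\Psi(A')-\Psi(A)\le\sum_j\chi(d'_j)(d'_j-d_j)\le\sqrt\varepsilon\sum_lo_l\le8R .$$
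By Bayes' formula,
$$\mathbb E\Big[\exp\Big(\sigma^{-2}\sum_l\langle T_l,H_l\rangle\Big)\Bigm|A\Big]=e^{(\Psi(A')-\Psi(A))/\sigma^2}\le e^{8R/\sigma^2}.$$

Now let $x_l,y_l$ range over a $1/2$-net of the unit sphere, of size at most $5^{p_l}$. Net points near the two extreme eigenvectors of $T_l$ satisfy $x_l^\top T_lx_l-y_l^\top T_ly_l\ge\omega_l/2$. Summing over all choices gives
$$\mathbb E\exp\Big(\frac{\sqrt\varepsilon}{2\sigma^2}\sum_l\omega_l\Big)\le25^p\,e^{8R/\sigma^2}.$$
Since $p\sigma^2\le R$, the variable $\sqrt\varepsilon\sum_l\omega_l$ has an exponential tail beyond a constant. ∎

**Lemma A.2** (Spectral form of the posterior mean). *Let $L=\sqrt p\max_j|V_j^\top v|$, and suppose $\mathbb EL^4\le K^2$. Suppose also that*
$$\mathbb E\,\#\{j\le p\wedge q:\sqrt p\,|U_j^\top w|\le x\}\le Rpx\quad\text{for all }x>0.\tag{2}$$
*Then there is a function $f$, depending on $(A,w)$, such that*
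$$\mathbb E\big\|\mathbb E[v\mid A,w]-f(A^\top A)A^\top w\big\|^2\le CK\sqrt\varepsilon,\qquad\big(\mathbb E\|f\|_{BL}^4\big)^{1/2}\le CK\varepsilon^{-8}.$$

*Proof.* A bar denotes expectation given $(A,w)$. Put $v_l=\mathbf V_l^\top v$. For $l\ge1$, put $w_l=\mathbf U_l^\top w$ and let $P_l$ project $\mathbb R^{p_l}$ onto $w_l^\perp$. Let $P_0=I$.

*Step 1: integration by parts on the orthogonal group.* Let $l\ge1$, and let $\Xi$ be antisymmetric with $\Xi w_l=0$. The rotations $O=\exp(\theta\,\mathbf U_l\Xi\mathbf U_l^\top)$ and $O'=\exp(\theta\,\mathbf V_l\Xi\mathbf V_l^\top)$ preserve the law of $(A_0,v)$ given $w$, because $Ow=w$. Relative to this law, the posterior has density proportional to $\exp(\sigma^{-2}(\langle A,A_0\rangle-\|A_0\|_F^2/2))$.

At $\theta=0$, the derivative of $v_l$ is $\Xi v_l$, and the derivative of $\langle A,A_0\rangle$ is $\operatorname{tr}(\Xi\Omega_l)$, where $\Omega_l=T_lD_l-D_lT_l$. This matrix is antisymmetric. Centering both $T_l$ and $D_l$ shows that $\|\Omega_l\|\le\varepsilon\omega_l/2$.

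For $l=0$, take any antisymmetric $\Xi$ and use $O=I$. The same formulas hold with $\Omega_0$ the antisymmetric part of $-\mathbf V_0^\top A^\top A_0\mathbf V_0$, and $\|\Omega_0\|\le2\varepsilon R$.

In both cases the rotation leaves the integral defining $\bar v_l$ unchanged. Differentiating it gives
$$\mathbb E\big[\Xi v_l+\sigma^{-2}\operatorname{tr}(\Xi\Omega_l)\,v_l\mid A,w\big]=0 .$$
Take $\Xi=xy^\top-yx^\top$ with $x,y$ orthonormal in the range of $P_l$, and multiply on the left by $y^\top$. Sum over $y$ in an orthonormal basis of $\operatorname{range}(P_l)\cap x^\perp$. Since $x^\top\Omega_lx=0$, we obtain
$$(\operatorname{rank}P_l-1)\,x^\top\bar v_l=-2\sigma^{-2}\,\mathbb E[x^\top\Omega_lP_lv_l\mid A,w].$$
As $\operatorname{rank}P_l\ge p_l-1$, it follows that
$$p_l\|P_l\bar v_l\|\le\mathbb E\big[(2+2\sigma^{-2}\|\Omega_l\|)\,\|v_l\|\mid A,w\big].$$

*Step 2: summing over windows.* We have $\|v_l\|\le L\sqrt{p_l/p}$, and hence $\|\bar v_l\|\le\bar L\sqrt{p_l/p}$. Multiply the two bounds on $\|P_l\bar v_l\|$, sum over $l$, and apply Hölder's inequality and Lemma A.1:
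$$\mathbb E\sum_l\|P_l\bar v_l\|^2\le\mathbb E\Big[\bar LL\,\frac1p\sum_l\big(2+2\sigma^{-2}\|\Omega_l\|\big)\Big]\le CK\Big(\frac1{p\varepsilon}+\varepsilon+\sqrt\varepsilon\Big)\le CK\sqrt\varepsilon .$$

*Step 3: bounded coefficients.* Discard a window $l\ge1$ if $\|w_l\|^2<\varepsilon^2p_l/p$. At least half the indices of such a window have $\sqrt p|U_j^\top w|\le\sqrt2\varepsilon$. By (2), the fraction $\pi\in[0,1]$ of discarded indices has $\mathbb E\pi\le C\varepsilon$. The discarded windows therefore contribute at most $\mathbb E\bar L^2\pi\le CK\sqrt\varepsilon$ to $\mathbb E\|\bar v\|^2$.

Set $c_l=0$ on these windows and on window $0$. On the others, set $c_l=\bar v_l^\top w_l/\|w_l\|^2$, so that $|c_l|\le\bar L/\varepsilon$. Let $c(\cdot)$ be the step function with these values, equal to zero on empty windows. Together with Step 2, this gives
$$\mathbb E\Big\|\bar v-\sum_jc(d_j)V_jU_j^\top w\Big\|^2\le CK\sqrt\varepsilon .$$

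*Step 4: a Lipschitz filter.* Average $c$ over $s_0$ uniform in $[\varepsilon,2\varepsilon)$. The last bound persists by convexity. Two points $d,d'$ are separated by a window boundary with probability at most $|d-d'|/\varepsilon$. So the averaged function $c_*$ is bounded by $\bar L/\varepsilon$, is $2\bar L/\varepsilon^2$-Lipschitz, and vanishes on $[0,\varepsilon]$.

Define $f(\lambda)=c_*(\sqrt\lambda)/\sqrt\lambda$ for $\lambda>0$, and $f=0$ otherwise. Then $f(A^\top A)A^\top w=\sum_jc_*(d_j)V_jU_j^\top w$ and $\|f\|_{BL}\le3\bar L\varepsilon^{-4}$. ∎

### A.2 Estimating the filter

We return to model (1). Change coordinates and scale so that $\Sigma_2=I$, $\sigma_1=1$, and $Z$ spans the first $q$ coordinates of $\mathbb R^n$. SIV commutes with these changes, and they preserve the class of equivariant estimators.

Subscripts 1 and 2 denote the first $q$ and last $N$ rows. With $e=Y-X\beta$ and $\tau^2=1-\|\gamma\|^2$,
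$$X_1=\Pi+E_1,\qquad X_2=E_2,\qquad e=E\gamma+\tau\xi ,$$
where $E$ and $\xi$ are independent standard Gaussian and $\Pi^\top\Pi=\Lambda$. Put $h=X_2^+\xi_2$. For $v=S^{1/2}(\hat b-\beta)$ we then have
$$v=S^{1/2}(\gamma+\tau h),\qquad\sqrt p\,w=\sqrt p\,Av-e_1=\Pi(\gamma+\tau h)+\tau(E_1h-\xi_1).\tag{3}$$
Also, $N\rho^2=\|e_2\|^2-N\|v\|^2\sim\tau^2\chi^2_{N-p}$. None of these quantities depends on $\beta$.

Call a nonnegative random variable *tame* if it exceeds some constant with probability at most $e^{-cp}$ and its moments of each fixed order are bounded for large $p$. Sums and products of tame variables are tame. Standard Gaussian bounds show that
$$\|X_1\|/\sqrt p,\quad\|e_1\|/\sqrt p,\quad\|e_2\|/\sqrt N,\quad\|S\|,\quad\rho,\quad1/\rho$$
are tame. So is $\|S^{-1}\|=N\|X_2^+\|^2$, because
$$\mathbb P\big\{\|X_2^+\|\ge3x\sqrt N/(N-p+1)\big\}\le x^{-(N-p+1)}\qquad(x\ge1)$$
by Halko et al. (2011, Proposition 10.4). Hence $\|A\|,\|w\|,\|v\|,\|h\|$ are tame.

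The next two lemmas also allow $(\Pi,\gamma)$ to be random and independent of $(E,\xi)$, provided $\|\Pi\|/\sqrt p$ is tame and $\tau^2\ge1/B$.

**Lemma A.3** (The confounding error is observable). *For each constant $C_1$, if $|\zeta|\le C_1$ and $y=\operatorname{Im}\zeta>0$, then*
$$\mathbb E\big[|\hat m(\zeta)-v^\top G(\zeta)t|^2\,1\{\|A\|\le C_1\}\big]\le C/(py^8).$$

*Proof.* We apply Stein's identity to the residual of a $k$-class fit with complex $k$. Write $G=G(\zeta)$ and $m=v^\top Gt$. Let $(n_1,n_2)=(q,N)$, $(\theta_1,\theta_2)=(1,-\zeta p/N)$ and $H=\operatorname{diag}(\theta_1I_q,\theta_2I_N)$. Then
$$\Gamma:=(X^\top HX)^{-1}=p^{-1}S^{-1/2}GS^{-1/2},\qquad\delta:=\Gamma X^\top He=S^{-1/2}(v-Gt).$$
The residual $\hat e=e-X\delta$ has $\hat e_1=\sqrt p\,\zeta(AA^\top-\zeta)^{-1}w$. Direct substitution gives
$$\begin{aligned}e_1^\top\hat e_1&=p\zeta(m-u),&\operatorname{tr}(I-\theta_1X_1\Gamma X_1^\top)&=-p\zeta g,\\ e_2^\top\hat e_2&=N(\rho^2+m),&\operatorname{tr}(I-\theta_2X_2\Gamma X_2^\top)&=Na.\end{aligned}\tag{4}$$

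Given $(\Pi,\gamma)$, the matrix $X'=X-e\gamma^\top$ is independent of $e\sim\mathcal N(0,I_n)$. Hold $X'$ fixed and differentiate the equation $X^\top H\hat e=0$. With $\kappa=1-\gamma^\top\delta$, this yields
$$\frac{\partial\hat e_i}{\partial e_i}=\kappa\,(I-\theta_iX_i\Gamma X_i^\top)-\theta_iX_i\Gamma\gamma\,\hat e_i^\top,\qquad i=1,2.$$
Up to tame factors,
$$\|X_i\|\le\sqrt{n_i},\qquad|\theta_i|n_i\le p,\qquad\|\Gamma\|\le\frac1{py},\qquad|\kappa|\le\frac1y,\qquad\|\hat e_i\|\le\frac{\sqrt{n_i}}y .$$
So both terms of the Jacobian have norm at most $y^{-2}$, up to a tame factor. The second term has rank one.

For a standard Gaussian vector $e$ and a vector field $\phi$ in the Gaussian Sobolev space $W^{1,2}$, the second-order Stein formula (Bellec and Zhang, 2021) implies
$$\mathbb E(e^\top\phi-\operatorname{div}\phi)^2\le\mathbb E\|\phi\|^2+\mathbb E\|\nabla\phi\|_F^2 .$$
We apply it to the real and imaginary parts of $\hat e_i$ as functions of $e_i$. These belong to $W^{1,2}$: they and their gradients are square integrable, and they are smooth unless $e_2$ lies in the column span of $X_2'$, which has codimension at least two. By (4),
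$$\zeta(m-u)=-\kappa\zeta g+\mathcal E_1,\qquad\rho^2+m=\kappa a+\mathcal E_2,\qquad\mathbb E|\mathcal E_i|^2\le C/(py^4).$$

The same unknown $\kappa$ appears in both equations. Eliminating it gives
$$(a+g)(m-\hat m)=a(m-u)+g(m+\rho^2)=a\mathcal E_1/\zeta+g\,\mathcal E_2 .$$
Here $|a/\zeta|+|g|\le C/y$. Moreover $\operatorname{Im}a\ge0$, because $\zeta/(\lambda-\zeta)=\lambda/(\lambda-\zeta)-1$ and the eigenvalues $\lambda$ of $M$ are nonnegative. On $\{\|A\|\le C_1\}$ we therefore have $|a+g|\ge\operatorname{Im}g\ge cy$, and the claim follows. ∎

**Lemma A.4** (SIV adapts to every Lipschitz filter). *Let $\mathcal F$ be any $\sigma$-field for which $(A,w,\rho)$ is measurable. Put $\bar v=\mathbb E[v\mid\mathcal F]$ and $\hat v=\hat f(M)t$. For every random function $f$,*
$$\mathbb E\|\hat v-\bar v\|^2\le C\big(\mathbb E\|\bar v-f(M)t\|^2+\eta\,\mathbb E\|f\|_{BL}^2+\eta\big).$$
*The bound remains true with a tame factor inside the left expectation.*

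*Proof.* By Definition 2.1 and the bound $|a+g|\ge\operatorname{Im}g$, the norm $\|\hat v\|$ is at most $p^C$ times a tame variable. Events of probability $e^{-cp}$ therefore contribute less than $\eta$. This proves the last sentence. It also lets us work on the $\mathcal F$-measurable event where $\|A\|,\|w\|,\rho,1/\rho\le C$.

Use coordinates in an eigenbasis of $M$, with eigenvalues $\lambda_j$. Define
$$P_{ij}=\frac\eta{(\lambda_i-\lambda_j)^2+\eta^2},\qquad D_j=\eta\rho^2+\sum_iP_{ij}t_i^2,\qquad(\mathcal Sx)_j=\frac{t_j}{D_j}\sum_iP_{ij}t_ix_i .$$
We bound the smoother $\mathcal S$ by a covering argument in the spirit of Stone (1977). Partition $[0,\infty)$ into intervals $I$ of length $\eta$. Since $P_{ij}\ge1/(2\eta)$ within an interval,
$$\sum_{\lambda_j\in I}\frac{t_j^2}{D_j}\le2\eta,\qquad\text{and hence}\qquad\sum_j\frac{t_j^2}{D_j}\le C,\qquad\sum_j\frac{P_{ij}t_j^2}{D_j}\le C.\tag{5}$$
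Decompose
$$\hat v-\bar v=(\mathcal S-I)\big(\bar v-f(M)t\big)+(\mathcal S-I)f(M)t+(\hat v-\mathcal S\bar v).$$

*First term.* By Cauchy–Schwarz and (5), $\|\mathcal Sx\|^2\le\sum_ix_i^2\sum_jP_{ij}t_j^2/D_j\le C\|x\|^2$ for every $x$.

*Second term.* The weights $P_{ij}t_i^2/D_j$ and $\eta\rho^2/D_j$ sum to one. By Jensen's inequality, the bound $P_{ij}(\lambda_i-\lambda_j)^2\le\eta$ and (5),
$$\|(\mathcal S-I)f(M)t\|^2\le\sum_j\frac{t_j^2}{D_j}\Big(\sum_iP_{ij}t_i^2\big(f(\lambda_i)-f(\lambda_j)\big)^2+\eta\rho^2f(\lambda_j)^2\Big)\le C\eta\|f\|_{BL}^2 .$$

*Third term.* Its $j$-th coordinate is $t_j\operatorname{Im}\mathrm{err}(\lambda_j+i\eta)/D_j$, where
$$\mathrm{err}(\zeta)=\hat m(\zeta)-\bar v^\top G(\zeta)t=\mathbb E[\hat m(\zeta)-v^\top G(\zeta)t\mid\mathcal F].$$
This function is holomorphic in the upper half-plane. Use $D_j\ge\eta\rho^2$, then (5), then the mean value inequality on discs of radius $\eta/2$:
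$$\|\hat v-\mathcal S\bar v\|^2\le C\sum_{I\subset[0,C]}\sup_{\lambda\in I}|\mathrm{err}(\lambda+i\eta)|^2\le\frac C{\eta^2}\int_{\eta/2}^{3\eta/2}\!\!\int_{-1}^{C}|\mathrm{err}(x+iy)|^2\,dx\,dy .$$
By conditional Jensen and Lemma A.3, the expectation of this bound on our event is at most $C/(p\eta^9)=C\eta$. ∎

### A.3 Proof of Theorem 2.1

*Step 1: reduction.* Apply Definition 2.2 with $\beta'=-\hat b$ and $H_2=S^{-1/2}$, and rotate the last $N$ rows to a standard position. This shows that every equivariant estimator has the form
$$\tilde\beta=\hat b-S^{-1/2}\varphi(A,w,\rho),\qquad\text{with}\quad\varphi(OAO'^\top,Ow,\rho)=O'\varphi(A,w,\rho).$$
Its loss is $\|v-\varphi\|_A^2$, where $\|x\|_A^2=(N\|x\|^2+p\|Ax\|^2)/n\le(1+\|A\|^2)\|x\|^2$.

*Step 2: randomization.* Using the eigenbasis in the theorem and a rotation of the first $q$ rows, we may take $\Pi$ diagonal. Flipping the $j$-th regressor, together with the $j$-th row if $j\le q$, preserves $\Pi$ and flips $\gamma_j$. This changes neither the risk of an equivariant estimator nor the expected distance between two of them. We may therefore give the $\gamma_j$ independent uniform signs.

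For the same reason, we may replace $(A,w,v)$ by $(OAO'^\top,Ow,O'v)$ with independent Haar rotations $O,O'$. The quantity in Lemma A.3 is unchanged by this rotation, so Lemma A.4 still applies.

*Step 3: isolating isotropic noise.* Before rotating, condition on $(\gamma,X_2,h,w)$, which determines $v$. By (3), the rows of $E_1$ are then independent Gaussian vectors with covariance $I-hh^\top/(1+\|h\|^2)$. The rows of $A$ thus have covariance at least
$$\frac{I}{p\,\|S\|\,(1+\|h\|^2)}.$$
On the event $\mathcal G_0=\{\|S\|(1+\|h\|^2)\le C\}$, enlarging the probability space, we can therefore write $A=A_0+\sigma W$. Here $\sigma^2=1/(Cp)$, and $W$ is standard Gaussian and independent of $(A_0,w,v)$.

Let $\mathcal G=\mathcal G_0\cap\{\|A_0\|\le R\}$. For large constants $C$ and $R$, we have $\mathbb P(\mathcal G^c)\le e^{-cp}$. After the Haar rotation, the law conditional on $\mathcal G$ is an invariant model. The variable $\rho$ is independent of $(A_0,A,w,v,1_{\mathcal G})$.

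*Step 4: the hypotheses of Lemma A.2.* Given $X$ and the rotations, each $V_j$ is fixed. By (3), $V_j^\top v$ is then a sum of independent random signs with fixed coefficients, plus an independent $\mathcal N(0,\tau^2/N)$ variable. It is sub-Gaussian with variance proxy at most $(1+\|S\|)\mu/p$. Hence $\mathbb EL^4\le C(\mu\log p)^2$.

Given everything except $\xi_1$, the variable $\sqrt p\,U_j^\top w$ is Gaussian with variance $\tau^2\ge1/B$. This gives (2). Conditioning on $\mathcal G$ at most doubles both expectations.

*Step 5: conclusion.* Let $\mathcal F=\sigma(A,w,\rho,1_{\mathcal G})$ and $\bar v=\mathbb E[v\mid\mathcal F]$. On $\mathcal G$, take $f$ from Lemma A.2 with $\varepsilon=\eta^{1/9}$. Off $\mathcal G$, take $f=0$. Lemma A.4 gives
$$\mathbb E\|\hat v-\bar v\|_A^2\le C\mu(\log p)\big(\sqrt\varepsilon+\eta\varepsilon^{-8}\big)\le C\mu\,p^{-1/200}.\tag{6}$$
Both $\varphi$ and the norm $\|\cdot\|_A$ are $\mathcal F$-measurable, so
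$$\mathrm{Risk}(\tilde\beta)=\mathbb E\|v-\bar v\|_A^2+\mathbb E\|\varphi-\bar v\|_A^2 .$$
The same identity holds for SIV, with $\varphi=\hat v$. Subtract the two identities, use
$$\|\varphi-\bar v\|_A^2\ge\tfrac12\|\varphi-\hat v\|_A^2-\|\hat v-\bar v\|_A^2,$$
and apply (6). ∎

## B Proofs For Section 3

### B.1 Proof of Theorem 3.1

The equality in the theorem is the orthogonality property of conditional expectation. To prove the bound, we compare SIV with a Bayes rule that has more information than the context. We use the form of Appendix A.2, now with $\Pi=(Z^\top Z)^{1/2}\Theta$.

*Step 1: a more informative experiment.* Let $T=(Z^\top Z)^{1/2}/\|Z\|$. Represent the noise as
$$[E_1,\xi_1]=T[E',\xi']+(I-T^2)^{1/2}[E'',\xi''],$$
with independent standard Gaussian arrays on the right. Define
$$b=\beta+\gamma,\qquad A^\circ=\frac{\|Z\|\Theta+E'}{\sqrt p},\qquad w^\circ=\frac{\|Z\|\Theta\gamma-\tau\xi'}{\sqrt p}.$$
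Then
$$X_1=\sqrt p\,TA^\circ+(I-T^2)^{1/2}E'',\qquad X_1b-Y_1=\sqrt p\,Tw^\circ-\tau(I-T^2)^{1/2}\xi'',\qquad Y_2=X_2b+\tau\xi_2 .$$
So the context is measurable with respect to $\mathcal F=\sigma(A^\circ,w^\circ,Z,\tau,b,E'',\xi'',X_2,\xi_2)$.

*Step 2: flattening the prior.* Let $\mathbb P'$ be the law under which $b$, rather than $\beta$, is $\mathcal N(0,s^2I)$ and independent of $(\Theta,\gamma)$. By Pinsker's inequality, its total variation distance from $\mathbb P$ is at most $1/(2s)$. Since $b$ is $\mathcal F$-measurable and $\|\gamma\|\le1$,
$$\mathbb E\|\bar\beta-\beta\|^2\ge\mathbb E\|\gamma-\mathbb E[\gamma\mid\mathcal F]\|^2\ge\mathbb E'\|\gamma-\bar\gamma\|^2-2/s,\qquad\bar\gamma:=\mathbb E'[\gamma\mid\mathcal F].$$
The error of SIV has the same law under $\mathbb P$ and $\mathbb P'$. Put $\bar v=\mathbb E'[v\mid\mathcal F]$. Since $\beta=b-\gamma=\hat b-S^{-1/2}v$,
$$\mathbb E\|\hat\beta_{\sf SIV}-\beta\|^2=\mathbb E'\|\gamma-\bar\gamma\|^2+\mathbb E'\|S^{-1/2}(\hat v-\bar v)\|^2.\tag{7}$$
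It remains to bound the last term.

*Step 3: finding a filter.* Under $\mathbb P'$, independence gives $\bar\gamma=\mathbb E'[\gamma\mid A^\circ,w^\circ,Z,\tau]$. Condition on $(Z,\tau)$ with $\|Z\|\le3\sqrt n$. The excluded event has probability at most $e^{-cp}$, and we take $f=0$ on it.

The triple $(\|Z\|\Theta/\sqrt p,\,w^\circ,\,\gamma)$ is then an invariant model with $\sigma^2=1/p$. Assumption 2(ii) gives $K=C\log p$, and the noise $\xi'$ gives (2). Lemma A.2 supplies a filter $f$ with
$$\mathbb E'\|\bar\gamma-f(M^\circ)t^\circ\|^2\le C(\log p)\sqrt\varepsilon,\qquad M^\circ=A^{\circ\top}A^\circ,\quad t^\circ=A^{\circ\top}w^\circ.\tag{8}$$

*Step 4: returning to the observed statistics.* Put $\delta=(p/n)^{1/4}$. By Gaussian singular value bounds, $\|I-T^2\|$, $\|S-I\|$ and $\|h\|$ are each at most $\delta^2$ times a tame variable. Step 1 and (3) then give
$$\|A-A^\circ\|+\|w-w^\circ\|+\|v-\gamma\|\le\delta\cdot(\text{a tame variable}).\tag{9}$$
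Hölder functions are operator Hölder (Aleksandrov and Peller, 2010). In particular, symmetric matrices satisfy
$$\|f(M)-f(M^\circ)\|\le C\|f\|_{BL}\|M-M^\circ\|^{1/2}.$$
Together with (8), (9) and the bound on $\|f\|_{BL}$ in Lemma A.2, this yields
$$\mathbb E'\|\bar v-f(M)t\|^2\le C(\log p)\big(\sqrt\varepsilon+\delta\varepsilon^{-8}\big).$$
Choose $\varepsilon=\max(\eta,\delta)^{1/9}$. Lemma A.4 bounds the last term of (7) by $C(\log p)\max(\eta,\delta)^{1/18}\le C\Delta$. ∎

### B.2 Proof of Theorem 3.2

*Quadratic maps.* Let $\phi,\phi'$ be linear forms on tokens. Take two heads with queries $\pm1$, key $\phi(h_j)$, and values $\pm\phi'(h_j)$ written to a chosen coordinate. Since $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)=x$, together they add $\frac1{n+1}\sum_j\phi(h_j)\phi'(h_j)$ to that coordinate of every token.

The first layer uses this to write all second moments of the prompt into the spare coordinates. With $\phi(h_j)=(n+1)(1-1\{j\le n\})$, it also copies the query there. From then on, the spare coordinates agree across tokens, so one layer can apply any quadratic polynomial map to them. The second layer removes the query's contribution from the second moments. Complex numbers are stored as pairs of reals.

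*Inverses.* Suppose a matrix $K$ has singular values in $[n^{-C},n^C]$. Start from $J_0=n^{-2C}K^*$ and iterate $J_{j+1}=2J_j-J_jKJ_j$, which takes a block of two layers. Then
$$I-J_jK=(I-J_0K)^{2^j}.$$
So $\|J_j\|\le\|K^{-1}\|$ throughout, and $O(\log n)$ loops give $K^{-1}$ to accuracy $e^{-n}$.

*Assembling SIV.* After inverting $Z^\top Z$ and $S$, a constant number of products gives $\hat b$, $\rho^2$, $\|w\|^2$ and
$$\tilde M=\frac{S^{-1}X^\top P_ZX}p=S^{-1/2}MS^{1/2},\qquad\tilde t=\frac{S^{-1}X^\top P_Z(X\hat b-Y)}p=S^{-1/2}t .$$
No square root is needed, because $\hat\beta_{\sf SIV}=\hat b-\hat f(\tilde M)\tilde t$.

Next, invert $I\otimes\tilde M-\tilde M\otimes I-i\eta$. To the second tensor factor of the inverse, apply the trace, and separately the functional $J\mapsto\tilde t^\top SJ\tilde t$. This evaluates the functions $\lambda\mapsto\operatorname{tr}G(\lambda+i\eta)$ and $\lambda\mapsto t^\top G(\lambda+i\eta)t$ at the matrix $\tilde M$. We also have
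$$pg=\operatorname{tr}G-(q-p)/\zeta,\qquad\zeta u=t^\top Gt-\|w\|^2 .$$
So three more inversions give $\hat f(\tilde M)$: those of $\zeta$, of $a+g$ and of the denominator of $\hat f$, each evaluated at $\tilde M$. Imaginary parts can be taken entrywise, since $\tilde M$ is diagonalizable over $\mathbb R$.

With probability at least $1-e^{-cp}$, the inputs are at most $n^C$, the tame variables of Appendix A.2 are bounded, and the eigenvalues of $Z^\top Z/n$ lie in $[c,C]$. Every matrix we invert is then similar, through a matrix of bounded condition number, to a normal matrix whose eigenvalues have moduli in $[n^{-C},n^C]$. All intermediate values are therefore at most $n^C$. The inversion errors pass through a constant number of operations that are locally $n^C$-Lipschitz, so the final error is below $1/n$. All matrices have dimension polynomial in $p$, which bounds the width and the number of heads. ∎

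### B.3 Proof of Theorem 3.3

**Lemma B.1** (Bai et al., 2023, Theorem 20). *Consider attention-only transformers with $L_0$ layers, $M_0$ heads and dimension $D$. Suppose every layer satisfies $\max_m\max(\|Q_m\|,\|K_m\|)+\sum_m\|V_m\|\le B_\theta$, tokens are clipped at radius $R$, and outputs and labels are bounded by $B_y$. With probability at least $1-\delta$, the population loss of the empirical minimizer exceeds the infimum over the class by at most*
$$O\Bigg(B_y^2\sqrt{\frac{L_0^2M_0D^2\log(2+\max\{B_\theta,R,B_y\})+\log(1/\delta)}{N_{\rm pre}}}\Bigg).$$

*Proof of Theorem 3.3.* With the stated $N_{\rm pre}$, this term is at most $1/p$. We have $|y_{n+1}|\le p^3$ with probability at least $1-e^{-cp}$, and $y_{n+1}$ has moments polynomial in $p$. Clipping the labels therefore changes the loss of every member of the class by an exponentially small amount.

Compare $\widehat{\mathsf{TF}}$ with the network of Theorem 3.2. On that theorem's event, token clipping is inactive. Clipping both the output and the label cannot increase their distance. By Theorem 3.1,
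$$L(\widehat{\mathsf{TF}})\le L\big(\hat\beta_{\sf SIV}^\top x_{n+1}\big)+C\Delta=L^\star+\mathbb E\|\hat\beta_{\sf SIV}-\bar\beta\|^2+C\Delta\le L^\star+C\Delta .$$
Every predictor satisfies $L(\hat y)-L^\star=\mathbb E(\hat y-\bar\beta^\top x_{n+1})^2$. The second claim follows from this identity, Theorem 3.1 and the triangle inequality. ∎

## C Proof For Section 4

We use the notation of Appendix B.1. Conditioning on $\|\Theta\|$ changes the Gaussian calculations below by exponentially small amounts. Given $Z$, the entries of $\|Z\|\Theta$ have variance $F_n-1$, where $F_n=1+(F-1)\|Z\|^2/n\to F$. We calculate with $F_n$ and write $F$ for it.

*Part (i).* Put $\kappa=1-1/F$ and $\varsigma=1-r^2/F$. Gaussian conditioning gives $\|Z\|\Theta/\sqrt p=\kappa A^\circ+A_\perp$, where $A_\perp$ is independent of $A^\circ$ and has i.i.d. $\mathcal N(0,\kappa/p)$ entries. Since $\|\gamma\|=r$,
$$w^\circ=\kappa A^\circ\gamma+\sqrt{\varsigma/p}\;\xi^\circ,\tag{10}$$
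with $\xi^\circ$ standard Gaussian and independent of $(A^\circ,\gamma)$.

Write $\gamma=r\gamma'/\|\gamma'\|$ with $\gamma'\sim\mathcal N(0,r^2I/p)$. Then $\|\gamma-\gamma'\|=O(p^{-1/2})$ in every moment. Define $w'$ by (10) with $\gamma'$ in place of $\gamma$. In this Gaussian linear model, the posterior mean of $\gamma'$ is $f_\star(M^\circ)A^{\circ\top}w'$, where
$$f_\star(\lambda)=\frac1{\kappa(\lambda+F\ell)}\qquad(\lambda\ge0).$$
Given $(A^\circ,w')$, the residual $d'$ is centered Gaussian with covariance $(r^2/p)F\ell(M^\circ+F\ell)^{-1}\preceq I/p$.

By the Marchenko–Pastur law, $p^{-1}\operatorname{tr}(M^\circ/F+\ell)^{-1}$ converges to the positive root $x$ of $\ell x^2+(\ell+\alpha-1)x=1$. Hence $\mathbb E\|d'\|^2\to r^2\ell x=R^\star$. By the coupling, the same limit holds for $d=\gamma-f_\star(M^\circ)t^\circ$.

We next show that $f_\star$ is also optimal for the spherical prior. Write $f(\lambda)=f(0)+\int_0^\infty f'(x)1\{\lambda>x\}\,dx$, and apply the covariance bound on $d'$ to each spectral projection of $M^\circ$. With the coupling, this gives
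$$\mathbb E\sup_{\|f\|_{BL}\le1}|d^\top f(M^\circ)t^\circ|^2\le C/p .$$
Take $f$ from (8), for which $\varepsilon^{-4}\le p^{4/90}$ and $(\log p)\sqrt\varepsilon\to0$. Then
$$\mathbb E'\|\bar\gamma-f_\star(M^\circ)t^\circ\|^2=\mathbb E'\,d^\top\big(\bar\gamma-f(M^\circ)t^\circ\big)+\mathbb E'\,d^\top(f-f_\star)(M^\circ)t^\circ\to0.\tag{11}$$
So $\mathbb E'\|\gamma-\bar\gamma\|^2\to R^\star$. Part (i) follows from (7) and Theorem 3.1.

*Part (ii).* OLS has $\zeta=-N/p\to-\infty$, so its error is $\gamma+o_{\mathbb P}(1)$. If $\alpha>1$, the smallest eigenvalue of $M^\circ$ stays away from zero. By (9) and (10), the error of 2SLS is
$$(1-\kappa)\gamma-\sqrt{\varsigma/p}\,(A^\circ)^+\xi^\circ+o_{\mathbb P}(1).$$
Since $p^{-1}\operatorname{tr}(M^\circ)^{-1}\to1/(F(\alpha-1))$, its squared norm has the stated limit.

*Part (iii).* For any data-dependent $k$,
$$\mathbb E\|\hat\beta_k-\beta\|^2=\mathbb E\|\bar\beta-\beta\|^2+\mathbb E\|\hat\beta_k-\bar\beta\|^2 .$$
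Appendix B.1 and (11) give $\|\hat v-f_\star(M)t\|\to0$ in probability. With Theorem 3.1, this implies $\bar\beta=\hat b-S^{-1/2}f_\star(M)t+o_{\mathbb P}(1)$. Since $\|S-I\|\to0$, it suffices to show that
$$\inf_{\zeta\in\mathbb R\cup\{\infty\}}\int\min\Big\{1,\Big(\frac1{\lambda-\zeta}-f_\star(\lambda)\Big)^2\Big\}\,\nu_p(d\lambda),\qquad\nu_p=\sum_jt_j^2\,\delta_{\lambda_j},\tag{12}$$
converges in probability to a positive constant.

By (9), (10) and concentration of quadratic forms, $\nu_p$ converges weakly in probability to a measure $\nu$. This measure has density $\lambda(\kappa^2r^2\lambda+\varsigma)$ with respect to the limiting spectral law of $M$. It is nonzero and has no atoms. The supports of the $\nu_p$ lie in $[0,C]$ with probability tending to one.

The integrand in (12) is jointly continuous on the compact set $[0,C]\times(\mathbb R\cup\{\infty\})$, so the integrals converge uniformly in $\zeta$. For each $\zeta$, the integrand vanishes at no more than one $\lambda$, because $\kappa<1$. The limiting integral is therefore a positive continuous function of $\zeta$ on a compact set, and its minimum $c_0$ is positive. Fatou's lemma completes the proof. ∎
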